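\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Pos}{\mathrm{Poisson}}

\title{Weighing cherry-picked evidence when the level of interest is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chikina and Pegden showed that an observer who is unsure how much interest a hypothesis has attracted may have to count weak supporting studies against it. Investigators can defeat such an observer by withholding those studies. We ask how a literature should then be judged. As in their model, studies are independent and Poisson in number given a random interest level. We allow any subset of the results to be reported, and average error rates over a specified prior.

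We construct an explicit test with the following guarantee: if any test achieves Type I and Type II error rates $(\alpha,\beta)$, ours achieves $(2\alpha,2\beta)$. This holds whenever the outcome distributions are known, and also for $p$-values that are uniform under the null and have an uncertain nonincreasing density otherwise. It holds for every finitely supported prior, and with $2+\varepsilon$ in place of $2$ for every prior. No non-randomized test can guarantee a smaller factor. We also prove a ceiling on evidence. If interest is Pareto with exponent $\kappa$ and independent of the truth, acceptance by a test that never penalizes an additional result is worth at most the product of the $\kappa$ largest likelihood ratios. For normal experiments of equal size, the whole literature is worth exactly $\kappa$ fully reported studies in the limit of small significance levels.
\end{abstract}

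\section{Introduction}

The reader of a scientific literature sees the results that were reported, and usually does not know how many others were obtained. This file drawer problem \cite{rosenthal} is one of the standard explanations for the unreliability of published findings \cite{ioannidis}. The usual corrections assume that each result is published with a probability determined by that result, for example by whether it is significant \cite{andrewskasy,pcurve}.

Chikina and Pegden \cite{CP} identified a further difficulty. Hypotheses differ in the interest they attract, and weak successes reveal that a hypothesis has been studied heavily. They therefore make the absence of strong successes more damaging. When the prior on interest is sufficiently dispersed, each weak success can lower the probability that the hypothesis is true. Chikina and Pegden call this the \emph{improvable evidence paradox}. They conclude that the evaluation of evidence, and meta-analysis in particular, should take account of how easily better evidence could have been produced, and they regard the immediate practical implications as qualitative.

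Their posterior probability cannot simply be adopted as a method. If weak successes count against a hypothesis, its advocates can leave them in the file drawer too, and the calculation no longer applies. A usable method must control false positives whichever results are shown, including when the decision to show one result depends on all the others. Finding the best such method is an optimization over all possible collections of results. Earlier work treats problems of this kind by algorithms that run over every possible collection \cite{rappoport,sher}, or in a limit of infinite data where sampling error disappears \cite{gao}.

We give an explicit solution, up to a factor of two, with no restriction on the shape of the prior and no asymptotics. The test holds a sequence of contests between scenarios in which the hypothesis is true and scenarios in which it is false. Each contest has its own significance threshold, and the contests are held in order from the strictest threshold to the most lenient. The result covers the model of \cite{CP}, any other known mixture of study designs, and the combination of $p$-values with an uncertain nonincreasing $p$-curve. For finitely supported priors in these settings, Theorem \ref{t.main} says: \textbf{if any method achieves error rates $(\alpha,\beta)$ under cherry-picking, this test achieves $(2\alpha,2\beta)$.} The factor does not depend on the number of scenarios, so arbitrary priors can be handled by rounding, at an arbitrarily small extra cost.

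We then ask how much a cherry-picked literature can establish. Suppose that interest has a power-law distribution with exponent $\kappa$, whether or not the hypothesis is true. Theorem \ref{t.ceiling} shows that a test which never penalizes an additional result can extract no more evidence than the $\kappa$ best studies provide at face value, however many other studies there are. For normal experiments of equal size, the number $\kappa$ is exact as the significance level tends to zero (Theorem \ref{t.normal}).

\section{A motivating illustration}\label{s.illustration}

Suppose a reviewer is handed a folder of successful trials of a dietary supplement. Some are small pilot studies and some are large trials. She knows that supplements are either obscure or fashionable, and that fashionable ones are tested ten times as often. She does not know which kind this is, nor what has been left out of the folder.

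There are four explanations to consider, since the supplement may be effective or useless, and obscure or fashionable. The value of a pilot study depends on which two are being compared. An effective supplement produces more successful pilots than a useless one of the same popularity, so in this comparison pilots count in its favor. But an effective, obscure supplement may produce \emph{fewer} successful pilots than a useless, fashionable one. In that comparison pilots cannot count in its favor. It is also pointless to count them against it, as they could have been removed. They should be ignored, and the comparison decided by the large trials.

Thus each comparison has its own standard for which results matter, and the reviewer needs a way to reach one verdict. She could demand that one favorable explanation beat every unfavorable one. With hundreds of explanations this would be a poor rule, since it overlooks the possibility that many individually unlikely explanations are jointly plausible.

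Instead, let her give each explanation a budget proportional to its prior probability. When two opposing explanations meet, both spend from their budgets, at an exchange rate set by the results that matter for that comparison, until one of them has nothing left. The survivor carries its remainder to its next contest. She endorses the supplement if every unfavorable explanation is eliminated. We will show that this procedure is nearly optimal, provided that she holds the contests which use only large trials before those which also use pilots.

\section{Error rates under selective reporting}

Let $\cX$ be the set of reportable outcomes of a study, a standard Borel space with a $\sigma$-finite measure $\mu$. An outcome may include the design of the study. A \emph{record} $x$ is a finite multiset of outcomes. For a nonnegative $f\in L^1(\mu)$, we write $\E_f$ for expectation when the record is a Poisson process with intensity $f\,d\mu$.

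An \emph{observation framework} for a hypothesis $H$ consists of two priors on intensities:
\begin{itemize}
\item if $H$ is true, an intensity $f$ is drawn from a prior on a family $\cF$ of \emph{true scenarios};
\item if $H$ is false, an intensity $g$ is drawn from a prior on a family $\cG$ of \emph{false scenarios}, which we take to be strictly positive functions.
\end{itemize}
The record $X$ is then a Poisson process with the chosen intensity. We write $\PP_\T,\E_\T$ and $\PP_\F,\E_\F$ for its law and expectation in the two cases. The observer sees only a sub-record $Y\subseteq X$, which may be chosen with full knowledge of $X$.

A \emph{test} is a measurable function $\phi$ from records to $[0,1]$, giving the probability of accepting $H$. An advocate of $H$ who holds the record $x$ can obtain acceptance with probability
\[
\bar\phi(x)=\max_{y\subseteq x}\phi(y).
\]
We therefore define the Type I and Type II error rates of $\phi$ by
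\begin{equation}\label{eq.errors}
\alpha(\phi)=\E_\F[\bar\phi],\qquad \beta(\phi)=1-\E_\T[\bar\phi].
\end{equation}
The first is the largest false-positive rate that any reporting behavior can produce. The second is the false-negative rate when the results most helpful to a true hypothesis are reported.

Call $\phi$ \emph{monotone} if $\phi(y)\le\phi(x)$ whenever $y\subseteq x$. These are the tests which never treat an additional result paradoxically. The test $\bar\phi$ is always monotone and has the same error rates as $\phi$. Finding the best test under cherry-picking is thus the same problem as finding the best monotone test under full reporting.

\section{Formal setting and the main result}

\begin{definition}
An observation framework is \emph{nested} if the sets
\[
\{s\in\cX: f(s)>g(s)\},\qquad f\in\cF,\ g\in\cG,
\]
are totally ordered by inclusion.
\end{definition}

There are two principal examples.
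\begin{itemize}
\item \textbf{Interest-$\cI$ frameworks.} Let $\mu$ be finite and let $\ell\in L^1(\mu)$ be nonnegative. At interest level $\cI>0$, the intensity is the constant $\cI$ if $H$ is false and is $\cI\ell$ if $H$ is true. Thus $\ell(s)$ is the likelihood ratio of the outcome $s$. The prior on $\cI$ is arbitrary, and may depend on the truth of $H$. A true scenario with interest $u$ and a false one with interest $v$ give the set $\{\ell>v/u\}$, so the framework is nested.
\item \textbf{$p$-value frameworks.} Let $\cX=(0,1]$ with Lebesgue measure. False scenarios are constant functions, and true scenarios are nonincreasing functions. The prior on the latter can express any joint uncertainty about the interest level and the $p$-curve, such as that arising from unknown effect sizes and sample sizes. Each set $\{f>g\}$ is an initial interval, so the framework is nested.
\end{itemize}
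The main model of \cite{CP} is of the first kind. There the outcomes are a weak success and a strong success, of $\mu$-measure $c_w\alpha_w$ and $\alpha_S$ and likelihood ratio $\gamma_w/\alpha_w$ and $\gamma_S/\alpha_S$. Here $\alpha_w,\alpha_S$ are the false-positive rates of the two designs, $\gamma_w,\gamma_S$ are their powers, and $c_w$ is the relative frequency of weak studies.

Call a framework \emph{finite} if it has true scenarios $f_1,\dots,f_m$ with probabilities $p_1,\dots,p_m>0$ and false scenarios $g_1,\dots,g_n$ with probabilities $q_1,\dots,q_n>0$. For each pair $(i,j)$, put $S_{ij}=\{f_i>g_j\}$ and
\begin{equation}\label{eq.B}
B_{ij}(x)=\exp\Bigl(-\int_{S_{ij}}(f_i-g_j)\,d\mu\Bigr)\prod_{s\in x\cap S_{ij}}\frac{f_i(s)}{g_j(s)}.
\end{equation}
This is the likelihood ratio between the two scenarios, computed only from outcomes that the true scenario produces more often. In an interest-$\cI$ framework, an outcome is ignored if its likelihood ratio is at most $v/u$, since the additional effort in the false scenario suffices to reproduce it.

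\begin{definition}\label{d.tournament}
Given a finite nested framework, fix an ordering of the $mn$ pairs $(i,j)$ along which the sets $S_{ij}$ are nondecreasing. For $\lambda>0$, the \emph{tournament test} $\phi_\lambda$ acts on a record $x$ as follows.
\begin{enumerate}
\item Start with budgets $a_i=p_i$ and $b_j=\lambda q_j$.
\item For each pair $(i,j)$ in order, compute
\[
d_{ij}=\min\{a_i,\ b_j/B_{ij}(x)\},
\]
then subtract $d_{ij}$ from $a_i$ and $B_{ij}(x)\,d_{ij}$ from $b_j$.
\item Accept $H$ if and only if $b_1=\dots=b_n=0$ at the end.
\end{enumerate}
\end{definition}

Once the ordering and the integrals in \eqref{eq.B} are known, this takes $O(mn(1+|x|))$ operations.

\begin{theorem}\label{t.main}
\leavevmode
\begin{enumerate}
\item[(a)] In a finite nested framework, $\phi_\lambda$ is monotone, and every test $\phi$ satisfies
\begin{equation}\label{eq.main}
\max\{\lambda\,\alpha(\phi_\lambda),\ \beta(\phi_\lambda)\}\le \lambda\,\alpha(\phi)+\beta(\phi).
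\end{equation}
In particular, if some test has error rates at most $\alpha>0$ and $\beta>0$, then $\phi_{\beta/\alpha}$ has error rates at most $2\alpha$ and $2\beta$.
\item[(b)] In any nested framework, if some test has error rates at most $\alpha>0$ and $\beta>0$, then for every $\varepsilon>0$ a tournament test for a sufficiently fine rounding of the priors has error rates at most $(2+\varepsilon)\alpha$ and $(2+\varepsilon)\beta$.
\item[(c)] For every $c<2$ there is a finite interest-$\cI$ framework, and a test with error rates $\alpha,\beta>0$, such that no test with values in $\{0,1\}$ has error rates at most $c\alpha$ and $c\beta$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section \ref{s.proofs}.

To put numbers to Section \ref{s.illustration}, take the designs considered in \cite{CP}, with $(\alpha_w,\gamma_w)=(.05,.2)$ and $(\alpha_S,\gamma_S)=(.01,.9)$. Let $c_w=5$, and let $\cI$ be $2$ or $20$ with equal probability. For a record with $n_w$ weak and $n_S$ strong successes, the contests are:
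\begin{center}
\begin{tabular}{cccc}
interest if true & interest if false & outcomes used & exchange rate\\ \hline
2 & 20 & strong & $e^{-1.6}\,9^{n_S}$\\
2 & 2 & both & $e^{-3.28}\,4^{n_w}90^{n_S}$\\
20 & 20 & both & $e^{-32.8}\,4^{n_w}90^{n_S}$\\
20 & 2 & both & $e^{-37.48}\,40^{n_w}900^{n_S}$
\end{tabular}
\end{center}
With $\lambda=20$, the test accepts three strong successes on their own. Without a strong success it requires $26$ weak ones, although three weak successes already have a face-value likelihood ratio of $64$.

\bigskip
The tournament also gives a combined $p$-value. For each record $x$, the values of $\lambda$ at which the test accepts form an interval $(0,\Lambda(x)]$, as we check in the proof. Put
\[
\rho(x)=\min\{1,\ 1/\Lambda(x)\}.
\]
Call a statistic $\rho'$ \emph{valid} if $\PP_\F(\rho'(Y)\le t)\le t$ for every $t>0$ and every way of choosing $Y\subseteq X$.

\begin{theorem}\label{t.pvalue}
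In a finite nested framework, $\rho$ is valid. If $\rho'$ is any valid statistic, then for every choice of $Y\subseteq X$, every $t>0$ and every $K\ge1$,
\[
\PP_\T\bigl(\rho'(Y)\le t\ \text{ and }\ \rho(X)>Kt\bigr)\le \frac1K.
\]
\end{theorem}

\begin{remark}
Validity is a statement about $\PP_\F$ alone. A mistaken prior on the true scenarios can therefore cost power, but it cannot invalidate $\rho$. Since $\phi_\lambda$ is monotone, validity in our two principal examples also survives if the actual interest in false hypotheses is stochastically smaller than assumed.
\end{remark}

\section{A more general setting}

Nestedness can fail, for example when the relative frequency of weak and strong studies is itself unknown. Say that a finite framework has \emph{width at most $r$} if the pairs $(i,j)$ can be divided into $r$ classes, within each of which the sets $S_{ij}$ are totally ordered by inclusion. Run steps 1 and 2 of Definition \ref{d.tournament} separately for each class, with fresh budgets and with the pairs of that class in nondecreasing order of $S_{ij}$. Let $\phi^{(r)}_\lambda$ accept if every false scenario ends with zero budget in at least one run.

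\begin{theorem}\label{t.width}
In a finite framework of width at most $r$, the test $\phi^{(r)}_\lambda$ is monotone. If some test has error rates at most $\alpha>0$ and $\beta>0$, then $\phi^{(r)}_{\beta/\alpha}$ has error rates at most $2r\alpha$ and $2r\beta$.
\end{theorem}

The subsets of a two-point set can be divided into two chains. In the weak/strong model of \cite{CP} we therefore get a factor of $4$ for every finitely supported joint prior on positive values of $\cI,c_w,\alpha_w,\gamma_w,\alpha_S,\gamma_S$. Likewise, suppose that outcomes include sample sizes from a known distribution and that the effect size takes one of $r$ values. Then the framework has width at most $r$, however many interest levels it has.

\section{Heavy-tailed interest}

We now turn from how to judge a literature to how much it can show. Consider an interest-$\cI$ framework in which $\cI$ has the same density $\pi$ whether $H$ is true or false, and suppose that for some $\kappa>0$,
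\begin{equation}\label{eq.tail}
u^{\kappa+1}\pi(u)\quad\text{is nondecreasing on }(0,\infty).
\end{equation}
This holds for the Pareto, Lomax, log-logistic and inverse gamma distributions with tail exponent $\kappa$, at any scale.

For a record $x$, list the numbers $\max\{\ell(s),1\}$, $s\in x$, as $\ell_1\ge\ell_2\ge\cdots$, and continue the list with $1$'s. With $k=\lfloor\kappa\rfloor$, define
\[
M_\kappa(x)=\ell_1\cdots\ell_k\,\ell_{k+1}^{\,\kappa-k}.
\]
This is the likelihood ratio that a reader would assign to the $\kappa$ best results if she ignored selection altogether and disregarded unfavorable results.

\begin{theorem}\label{t.ceiling}
Suppose that in an interest-$\cI$ framework the interest level is independent of the truth of $H$ and satisfies \eqref{eq.tail}. Then for every monotone test $\phi$ and every $\lambda>0$,
\begin{equation}\label{eq.ceiling}
\E_\T\bigl[\phi\,\one_{M_\kappa\le\lambda}\bigr]\le\lambda\,\E_\F\bigl[\phi\,\one_{M_\kappa\le\lambda}\bigr].
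\end{equation}
Consequently, every test satisfies
\begin{equation}\label{eq.power}
1-\beta(\phi)\le\lambda\,\alpha(\phi)+\PP_\T(M_\kappa>\lambda).
\end{equation}
\end{theorem}

Inequality \eqref{eq.ceiling} bounds a positive predictive value. Among accepted hypotheses whose $\kappa$ best results have face value at most $\lambda$, the odds of truth are at most $\lambda$ times the prior odds. For example, let $\kappa=1$, let the prior probability of $H$ be $10\%$, and use the weak studies above, for which $\ell=4$. Among hypotheses that are accepted and have only weak successes, at most $4/13\approx31\%$ are true. This remains so if the test demands a thousand weak successes.

There is also a version that does not refer to the alternative. If outcomes are $p$-values and $\ell$ is a nonincreasing probability density, then $\ell(s)\le1/s$. Let $\kappa$ be an integer and let $s_1,\dots,s_\kappa$ be the $\kappa$ smallest $p$-values in $X$, with missing values set to $1$. For a valid statistic $\rho'$, apply \eqref{eq.ceiling} with $\lambda=1/(Kt)$ to the test that accepts when some sub-record has $\rho'\le t$. This gives
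\[
\PP_\T\bigl(\rho'(Y)\le t\ \text{ and }\ s_1\cdots s_\kappa\ge Kt\bigr)\le\frac1K
\]
for every such $\ell$. Under \eqref{eq.tail}, then, a valid meta-analysis is unlikely to reach a given significance level unless the product of the $\kappa$ smallest $p$-values already comes close to it.

\section{Discussion and scope}

Our results concern the selection of whole, independent studies. They do not cover manipulation within a study, biases shared between studies, or designs chosen in response to earlier results. They require a prior on the interest in false hypotheses, and the Type I error is an average over that prior. The Type II guarantees assume that helpful results about true hypotheses are reported. The factor of two is informative when $\beta<1/2$, while Theorem \ref{t.pvalue} gives a comparison at any power. Part (c) of Theorem \ref{t.main} leaves open whether an equally explicit randomized test can do better.

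Within these limits, the results make the recommendation of \cite{CP} operational. A result should count against a skeptical explanation only when that explanation would produce such results less often than the competing one. The results also clarify the role of the paradox. In Appendix \ref{s.normal} we see that, for normal experiments with power-law interest, a paradoxical test can be far more powerful than every monotone test if all significant results are reported. That advantage is lost when significant results can be withheld. So a requirement to report every significant result has value even if the others remain hidden.

The closest earlier work is on disclosure games. Glazer and Rubinstein \cite{GR} and Sher \cite{sher} express optimal rules of persuasion through linear programs and, under suitable conditions, maximum flows. Hart, Kremer and Perry \cite{HKP} relate optimal rules to equilibria, and Rappoport \cite{rappoport} gives an iterative solution for finite evidence games. These methods are exact, but they operate on the set of all possible records. Gao \cite{gao} studies a sender who discloses any subset of a dataset of unknown size. She notes that the finite algorithms are computationally demanding, and solves the limit in which a dataset is a continuum. In that limit only the largest likelihood ratio between two states matters. The idea that a sender with more data imitates a better state by discarding some, and the resulting rescaling of the prior, appear in her work. In Theorem \ref{t.ceiling} the scale factor depends on the record, and the likelihood ratio may be unbounded. McCloskey and Michaillat \cite{MM} calibrate a critical value for the single best result when the number of available attempts is geometric.

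The statistic \eqref{eq.B} for one pair of scenarios is a censored likelihood ratio in the spirit of Huber \cite{huber}, and we claim no novelty for it. Statistics of a similar form \cite{tfisher}, and products of the few smallest $p$-values \cite{rtp}, are used to combine a known number of tests. Building a test from pairwise comparisons is also an established idea. For example, Goldenshluger, Juditsky and Nemirovski \cite{GJN} aggregate tests between convex sets of Poisson intensities; their basic test has error at most $2\sqrt{\epsilon(1-\epsilon)}$ when error $\epsilon$ is achievable. Our budget update is adapted from the vertex cover algorithm of Bar-Yehuda and Even \cite{BE}, which is also the origin of the factor two. What is new here is that, with the contests in nested order, this update can be run on the scenarios using only the observed record and still certify near-optimality over all records.

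\section{Proofs}\label{s.proofs}

We say that a function of the record $x$ is \emph{determined by} $S\subseteq\cX$ if it depends only on $x\cap S$. We use the following comparison throughout.

\begin{lemma}\label{l.pair}
Let $f\ge0$ and $g>0$ be integrable, let $S=\{f>g\}$, and define $B$ from $f$ and $g$ as in \eqref{eq.B}. If $\psi\ge0$ is determined by $S$ and $\phi$ is a monotone test, then
\[
\E_f[\psi]=\E_g[B\psi]\qquad\text{and}\qquad \E_f[\phi\psi]\le\E_g[\phi B\psi].
\]
\end{lemma}

\begin{proof}
The function $B$ is the likelihood ratio of the two Poisson processes restricted to $S$, which gives the equality.

Under either intensity, $X\cap S$ and $X\setminus S$ are independent. Outside $S$ we have $g\ge f$, so there the process of intensity $g$ can be constructed by adding an independent process of intensity $g-f$ to the process of intensity $f$. Hence for every record $y$ contained in $S$,
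\[
\E_f\bigl[\phi(y\cup(X\setminus S))\bigr]\le\E_g\bigl[\phi(y\cup(X\setminus S))\bigr].
\]
Multiply by $\psi(y)$ and integrate over the law of $X\cap S$ under $f$. That law has density $B$ with respect to the law under $g$, so we obtain the inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}(a)]
\emph{Monotonicity.} A contest with exchange rate $B>0$ replaces the two budgets $(a,b)$ by
\begin{equation}\label{eq.update}
\bigl((a-b/B)_+,\ (b-Ba)_+\bigr).
\end{equation}
If $a$ and $B$ increase and $b$ decreases, the first coordinate cannot decrease and the second cannot increase. By induction over the contests, each final budget $b_j$ is nonincreasing in all of the exchange rates and nondecreasing in $\lambda$. Every factor in the product in \eqref{eq.B} exceeds $1$, so adding outcomes to $x$ cannot decrease any exchange rate. Thus $\phi_\lambda$ is monotone.

\emph{Spending.} Regard the amounts $d_{ij}\ge0$ as functions of $x$. Budgets stay nonnegative, so for every record,
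\begin{equation}\label{eq.budget}
\sum_j d_{ij}\le p_i\quad\text{for all }i,\qquad \sum_i B_{ij}d_{ij}\le\lambda q_j\quad\text{for all }j.
\end{equation}
If the test accepts, the second family of inequalities holds with equality. If it does not, some $b_j$ is positive throughout. Each contest leaves one of its two participants with zero budget, and this $j$ meets every $i$, so every $a_i$ ends at zero. Therefore
\begin{equation}\label{eq.cover}
p_i(1-\phi_\lambda)\le\sum_jd_{ij},\qquad \lambda q_j\phi_\lambda\le\sum_iB_{ij}d_{ij}.
\end{equation}

The amount $d_{ij}$ depends only on $B_{ij}$ and the exchange rates of earlier contests. The sets used in those contests are contained in $S_{ij}$. Hence \emph{$d_{ij}$ is determined by $S_{ij}$}; this is the only place where we use the ordering. By Lemma \ref{l.pair}, we may define
\begin{equation}\label{eq.V}
V:=\sum_{i,j}\E_{f_i}[d_{ij}]=\sum_{i,j}\E_{g_j}[B_{ij}d_{ij}].
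\end{equation}

\emph{The errors of the tournament.} Since $\phi_\lambda$ is monotone, \eqref{eq.cover} and \eqref{eq.V} give
\begin{equation}\label{eq.upper}
\beta(\phi_\lambda)=\sum_i\E_{f_i}[p_i(1-\phi_\lambda)]\le V,\qquad
\lambda\,\alpha(\phi_\lambda)=\sum_j\E_{g_j}[\lambda q_j\phi_\lambda]\le V.
\end{equation}

\emph{The errors of any other test.} Let $\phi$ be any test. Apply Lemma \ref{l.pair} to the monotone test $\bar\phi$ with $\psi=d_{ij}$, and then use \eqref{eq.budget}:
\begin{equation}\label{eq.transfer}
\sum_{i,j}\E_{f_i}[\bar\phi\,d_{ij}]\le\sum_{i,j}\E_{g_j}[\bar\phi\,B_{ij}d_{ij}]\le\lambda\sum_jq_j\E_{g_j}[\bar\phi]=\lambda\,\alpha(\phi).
\end{equation}
Also by \eqref{eq.budget},
\[
\sum_{i,j}\E_{f_i}[(1-\bar\phi)\,d_{ij}]\le\sum_ip_i\E_{f_i}[1-\bar\phi]=\beta(\phi).
\]
Adding these gives
\begin{equation}\label{eq.lower}
V\le\lambda\,\alpha(\phi)+\beta(\phi).
\end{equation}
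Together with \eqref{eq.upper}, this proves \eqref{eq.main}. If $\phi$ has error rates at most $\alpha,\beta$ and $\lambda=\beta/\alpha$, the right side of \eqref{eq.main} is at most $2\beta=2\lambda\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}(b)]
Fix $\eta>0$. As $L^1(\mu)$ is separable, $\cF$ contains a dense sequence. For large $m$, the random intensity $f$ lies within distance $\eta$ of one of the first $m$ terms with probability at least $1-\eta$. Round $f$ to the nearest of these terms, breaking ties by index and discarding terms of probability zero. Do the same for $\cG$. The resulting finite framework is nested, since its scenarios belong to the original families.

Poisson processes of intensities $f$ and $f'$ can be coupled to agree with probability at least $1-\|f-f'\|_1$, by letting them share a process of intensity $\min\{f,f'\}$. Rounding therefore changes each of $\PP_\T$ and $\PP_\F$ by at most $2\eta$ in total variation, and changes each error rate of every test by at most $2\eta$.

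The rounded framework thus has a test with error rates at most $\alpha+2\eta$ and $\beta+2\eta$. By part (a), it has a tournament test with error rates at most twice these. In the original framework, that test has error rates at most $2\alpha+6\eta$ and $2\beta+6\eta$. Take $\eta=\varepsilon\min\{\alpha,\beta\}/6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}(c)]
Let $\cX$ be a single point of measure $1$, let $\ell=3/2$, and let $\cI$ be $2N$ or $4N$ with equal probability. The record is a Poisson count $|x|$, with mean $2N$ or $4N$ if $H$ is false and $3N$ or $6N$ if $H$ is true. The monotone test
\[
\tfrac12\one_{|x|\ge2.5N}+\tfrac12\one_{|x|\ge5N}
\]
has both error rates tending to $1/4$ as $N\to\infty$.

If $\phi$ takes values in $\{0,1\}$, then $\bar\phi=\one_{|x|\ge t}$ for some $t\in[0,\infty]$. When $t\le3.5N$ we have $\alpha(\phi)\ge1/2-o(1)$, and when $t>3.5N$ we have $\beta(\phi)\ge1/2-o(1)$, uniformly in $t$. Taking $N$ large proves the claim.
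\end{proof}

\begin{proof}[Proof of Theorem \ref{t.pvalue}]
Fix a record. By \eqref{eq.update}, the final budgets $b_j$ are continuous and nondecreasing in $\lambda$. The true scenarios spend at most $\lambda\sum_{i,j}q_j/B_{ij}$ in total. For small $\lambda$ this is less than $1$, so the test accepts by \eqref{eq.cover}. The false scenarios spend at most $\sum_{i,j}p_iB_{ij}$ in total, so for large $\lambda$ the test does not accept. The accepting values of $\lambda$ therefore form an interval $(0,\Lambda]$ with $0<\Lambda<\infty$. For $0<t<1$, we have $\rho\le t$ if and only if $\phi_{1/t}=1$.

Taking $\phi=0$ in \eqref{eq.main} gives $\alpha(\phi_\lambda)\le1/\lambda$. Hence for $0<t<1$,
\[
\PP_\F(\rho(Y)\le t)\le\alpha(\phi_{1/t})\le t,
\]
and $\rho$ is valid.

For the second claim we may assume $Kt<1$, as otherwise the event is empty. Let $\phi=\one_{\rho'\le t}$ and $\lambda=1/(Kt)$. Applying the validity of $\rho'$ to a sub-record that minimizes $\rho'$ shows that $\alpha(\phi)\le t$. By \eqref{eq.cover} and \eqref{eq.transfer}, the probability in question is at most
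\[
\E_\T[\bar\phi\,(1-\phi_\lambda)]\le\sum_{i,j}\E_{f_i}[\bar\phi\,d_{ij}]\le\lambda t=\frac1K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.width}]
In each run, the final budgets $b_j$ are nonincreasing in the record by \eqref{eq.update}. So $\phi_\lambda^{(r)}$ is monotone.

Let $d_{ij}$ be the amount computed for $(i,j)$ in the run that contains this pair. It is determined by $S_{ij}$, so \eqref{eq.V} still holds. If the test accepts, each false scenario spends its whole budget in some run. If it does not, some false scenario $j$ keeps a positive budget in every run, and then each $i$ spends its whole budget in the run that contains $(i,j)$. Thus \eqref{eq.cover} and \eqref{eq.upper} hold for $\phi^{(r)}_\lambda$.

The inequalities \eqref{eq.budget} now hold with their right sides multiplied by $r$. The proof of \eqref{eq.lower} then gives $V\le r(\lambda\,\alpha(\phi)+\beta(\phi))$ for every test $\phi$. Take $\lambda=\beta/\alpha$.
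\end{proof}

\begin{proof}[Proof of Theorem \ref{t.ceiling}]
For $\tau\ge1$ let
\[
T_\tau(x)=\prod_{s\in x}\max\{1,\ \ell(s)/\tau\}.
\]
We first show that
\begin{equation}\label{eq.variational}
M_\kappa(x)=\min_{\tau\ge1}\ \tau^\kappa\,T_\tau(x).
\end{equation}
Put $\omega_1=\dots=\omega_k=1$ and $\omega_{k+1}=\kappa-k$, so that $M_\kappa=\prod_{h\le k+1}\ell_h^{\omega_h}$ and $\sum_h\omega_h=\kappa$. Since $0\le\omega_h\le1$, we have $\ell_h^{\omega_h}\le\tau^{\omega_h}\max\{1,\ell_h/\tau\}$. Multiplying gives $M_\kappa\le\tau^\kappa T_\tau$, and equality holds at $\tau=\ell_{k+1}$.

Now fix $\lambda'>\lambda$ and let $D_\tau=\{\tau^\kappa T_\tau<\lambda'\}$. This event is determined by the set $\{\ell>\tau\}$. Let $D\subseteq D_\tau$ be any event determined by the same set. For $u>0$, apply Lemma \ref{l.pair} with $f=u\ell$, $g=\tau u$ and $\psi=\one_D$. Here $S=\{\ell>\tau\}$, and $B\le T_\tau\le\lambda'\tau^{-\kappa}$ on $D$. Hence
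\[
\E_{u\ell}[\phi\one_D]\le\lambda'\tau^{-\kappa}\,\E_{\tau u}[\phi\one_D].
\]
By \eqref{eq.tail}, $\pi(u)\le\tau^{\kappa+1}\pi(\tau u)$. Multiplying the two inequalities and integrating over $u$,
\begin{equation}\label{eq.piece}
\E_\T[\phi\one_D]\le\lambda'\int_0^\infty\E_{\tau u}[\phi\one_D]\,\tau\pi(\tau u)\,du=\lambda'\,\E_\F[\phi\one_D].
\end{equation}

Next take any $\tau_1>\dots>\tau_N\ge1$. The union of the events $D_{\tau_h}$ is the disjoint union of the events
\[
D_{\tau_h}\setminus(D_{\tau_1}\cup\dots\cup D_{\tau_{h-1}}),\qquad h=1,\dots,N.
\]
Because the thresholds decrease, the $h$th of these is determined by $\{\ell>\tau_h\}$. The outer inequality in \eqref{eq.piece} therefore holds for each of them, and by summation for their union.

Let the finite set of thresholds increase to the set of all rationals in $[1,\infty)$. By \eqref{eq.variational} and the continuity of $T_\tau$ in $\tau$, the unions increase to $\{M_\kappa<\lambda'\}$. Thus
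\[
\E_\T[\phi\one_{M_\kappa<\lambda'}]\le\lambda'\,\E_\F[\phi\one_{M_\kappa<\lambda'}].
\]
Letting $\lambda'$ decrease to $\lambda$ proves \eqref{eq.ceiling}. Applying \eqref{eq.ceiling} to $\bar\phi$ gives \eqref{eq.power}.
\end{proof}

\appendix

\section{The normal experiment setting}\label{s.normal}

Here we show that the number $\kappa$ in Theorem \ref{t.ceiling} is exact for normal experiments. Suppose that the number of studies is $\Pos(\cI)$. Each study yields an independent $z$-score, which is $N(0,1)$ if $H$ is false and $N(\theta,1)$ if $H$ is true, for a fixed $\theta>0$. This is an interest-$\cI$ framework in which $\mu$ is the standard normal distribution and $\ell(z)=e^{\theta z-\theta^2/2}$.

Write $\Phi$ for the standard normal distribution function. If a fixed number $n$ of such studies were run and all were reported, the best test of level $\alpha$ would have power $\gamma$ given by
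\[
\Phi^{-1}(\gamma)-\Phi^{-1}(\alpha)=\theta\sqrt n.
\]
Let $\gamma^*(\alpha)=\sup\{1-\beta(\phi):\alpha(\phi)\le\alpha\}$ be the best power under cherry-picking.

\begin{theorem}\label{t.normal}
Suppose that $\cI$ is independent of the truth of $H$, and that $u^{\kappa+1}\pi(u)$ is nondecreasing with a finite limit as $u\to\infty$. Then
\[
\lim_{\alpha\to0}\ \bigl[\Phi^{-1}(\gamma^*(\alpha))-\Phi^{-1}(\alpha)\bigr]=\theta\sqrt\kappa.
\]
The same limit is attained by the test that accepts when at least $\lfloor\kappa\rfloor+1$ of the $z$-scores exceed a threshold chosen to give Type I error $\alpha$. This test does not depend on $\theta$.
\end{theorem}

For example, when $1\le\kappa<2$, asking for two sufficiently significant studies is asymptotically optimal in this sense, for every effect size.

The theorem implies that $\gamma^*(\alpha)=\alpha^{1-o(1)}$. For comparison, suppose that the reported results are exactly those with $z>1.96$. Given their number, they are independent draws from one of two distinct known distributions. By Hoeffding's inequality, $n=O(\log(1/\alpha))$ of them suffice for a test of level $\alpha$ and power at least $1/2$. When $H$ is true, at least $n$ are available with probability at least a constant times $n^{-\kappa}$. Power of order $(\log(1/\alpha))^{-\kappa}$ is therefore attainable. By Theorem \ref{t.normal}, for small $\alpha$ any test that attains it must sometimes count a significant result against $H$.

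\begin{proof}[Proof of Theorem \ref{t.normal}]
Write $L=\log(1/\alpha)$. The estimate $1-\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ shows that for each fixed $\delta>0$,
\[
\log\frac{\Phi(\Phi^{-1}(\alpha)+\delta)}{\alpha}\sim\delta\sqrt{2L}\qquad\text{as }\alpha\to0.
\]
By comparison with values of $\delta$ on either side of $\theta\sqrt\kappa$, it suffices to prove that
\begin{equation}\label{eq.goal}
\log(\gamma/\alpha)\sim\theta\sqrt{2\kappa L}
\end{equation}
when $\gamma$ is the power of the stated test, and to prove the matching upper bound for $\gamma=\gamma^*(\alpha)$. Let $c=\lim_{u\to\infty}u^{\kappa+1}\pi(u)$, which is positive, and let $k=\lfloor\kappa\rfloor$.

\emph{The stated test.} For $t>0$ let
\[
G(t)=\int_0^\infty\Pr\bigl(\Pos(ut)\ge k+1\bigr)\,\pi(u)\,du.
\]
This is continuous and strictly increasing, and tends to $0$ as $t\to0$. Substituting $y=ut$,
\[
t^{-\kappa}G(t)=\int_0^\infty\bigl[(y/t)^{\kappa+1}\pi(y/t)\bigr]\,y^{-\kappa-1}\Pr\bigl(\Pos(y)\ge k+1\bigr)\,dy.
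\]
As $t$ decreases to $0$, the bracket increases to $c$. We have $\Pr(\Pos(y)\ge k+1)\le\min\{1,y^{k+1}\}$ and $k+1>\kappa>0$. So by monotone convergence, $t^{-\kappa}G(t)$ tends to a finite positive limit.

The test with threshold $z$ is monotone, with Type I error $\alpha=G(1-\Phi(z))$ and power $\gamma=G(1-\Phi(z-\theta))$. Every sufficiently small $\alpha$ arises in this way. As $z\to\infty$,
\[
L\sim\kappa z^2/2\qquad\text{and}\qquad\log(\gamma/\alpha)\sim\kappa\theta z,
\]
which gives \eqref{eq.goal}.

\emph{The upper bound.} Let $z_1\ge z_2\ge\cdots$ be the positive $z$-scores in the record, followed by zeros. With the weights $\omega_h$ from the proof of Theorem \ref{t.ceiling}, put $Z=\frac12\sum_{h\le k+1}\omega_hz_h^2$. Since $0\le\log\ell_h\le\theta z_h$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.CS}
(\log M_\kappa)^2\le2\kappa\theta^2Z.
\end{equation}

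We claim that $A_\sigma:=\E_\T[e^{\sigma Z}]$ is finite for every $0<\sigma<1$. Choose $\sigma'\in(\sigma,1)$. For every $y\ge0$,
\[
Z\le\kappa y+\sum_{z\in x}(z^2/2-y)_+.
\]
Also $e^{\sigma t_+}-1\le e^{\sigma't}$ for every real $t$. The exponential formula for Poisson processes now gives
\[
\E_{u\ell}[e^{\sigma Z}]\le\exp\bigl(\sigma\kappa y+uCe^{-\sigma'y}\bigr),\qquad
C=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty e^{\sigma'z^2/2-(z-\theta)^2/2}\,dz<\infty.
\]
With $y=\log(1+u)/\sigma'$, the bound is at most $e^C(1+u)^{\kappa\sigma/\sigma'}$. This is integrable against $\pi$, because $\pi(u)\le cu^{-\kappa-1}$ and $\sigma<\sigma'$. The claim follows.

Finally, take $\log\lambda=\theta\sqrt{2\kappa L/\sigma}$. By \eqref{eq.CS} and Markov's inequality,
\[
\PP_\T(M_\kappa>\lambda)\le\PP_\T(\sigma Z>L)\le A_\sigma\alpha.
\]
Inequality \eqref{eq.power} gives $\gamma^*(\alpha)\le(\lambda+A_\sigma)\alpha$, and so
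\[
\limsup_{\alpha\to0}\frac{\log(\gamma^*(\alpha)/\alpha)}{\theta\sqrt{2\kappa L}}\le\frac1{\sqrt\sigma}.
\]
Letting $\sigma$ increase to $1$ completes the proof.
\end{proof}

\end{document}
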